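\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,microtype,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\loss}{\mathrm{loss}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\rk}{rk}

\title{A Note On Optimal Deterministic Maximization With Bounded Submodularity Ratio And Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a deterministic algorithm that maximizes a monotone set function with submodularity ratio $\gamma$ and curvature $\kappa$ under any matroid constraint, within a factor of $(1-\kappa)\gamma+\kappa(1-e^{-\gamma})-\varepsilon$. For every $\gamma$ and $\kappa$ this factor is optimal, even among randomized algorithms with subexponentially many queries. On a matroid of size $n$ and rank $r$, the algorithm makes $n\cdot r^{O_\varepsilon(\log\log r)}$ queries.
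\end{abstract}

Let $f:2^E\to\mathbb{R}^+$ be a monotone set function on a ground set $E$ of size $n$, with $f(\emptyset)=0$, and write $f(e\mid X)=f(X+e)-f(X)$. Two parameters describe how these marginal values change as $X$ grows. The \emph{submodularity ratio} $\gamma_f$, also called the diminishing-returns ratio, limits how much they rise. The \emph{curvature} $\kappa_f$ \cite{CC84} limits how much they fall. We maximize $f$ over a matroid $\mathcal M=(E,\mathcal I)$ of rank $r$, given value and independence oracles, and we let $\OPT$ be an optimal set. With randomization, the optimal ratio is $1-\kappa_f/e$ for submodular functions \cite{SVW17}, and $1-e^{-\gamma_f}$ when the curvature is unrestricted \cite{HFWK19,LYYG22,FQTWZ26}. Pedramfar and Aggarwal \cite{PA26} recently treated both parameters together, for randomized algorithms and a stronger, two-sided notion of curvature.

Deterministic algorithms have reached these thresholds only in the submodular case. Buchbinder and Feldman \cite{BF24} obtained $1-1/e-\varepsilon$ by a non-oblivious local search over colored sets. Li \cite{Li24} observed that their method also gives $1-\kappa_f/e-\varepsilon$, and derived a factor approaching $1-e^{-\gamma_f^3}$ for its local optima when $f$ is not submodular. The greedy algorithm gives $\gamma_f/(1+\gamma_f)$ \cite{GG18}. At $\gamma_f=0.8$ these two factors are about $0.40$ and $0.44$, while randomized algorithms achieve $0.55$.

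Our main theorem removes this gap in the ratio for all values of both parameters. Let
\[
\rho(\gamma,\kappa)=(1-\kappa)\gamma+\kappa(1-e^{-\gamma}),
\]
so that $\rho(1,\kappa)=1-\kappa/e$ and $\rho(\gamma,1)=1-e^{-\gamma}$.

\begin{theorem}\label{thm:main}
For every fixed $\varepsilon>0$, a deterministic algorithm finds an independent set of value at least $(\rho(\gamma_f,\kappa_f)-\varepsilon)f(\OPT)$, using $n\cdot r^{O_\varepsilon(\log\log r)}$ oracle queries and arithmetic operations.
\end{theorem}

\begin{theorem}\label{thm:hard}
Fix $\gamma,\varepsilon\in(0,1]$ and $\kappa\in[0,1]$. A randomized algorithm with expected ratio at least $\rho(\gamma,\kappa)+\varepsilon$ on all $f$ with $\gamma_f\ge\gamma$ and $\kappa_f\le\kappa$ needs $2^{\Omega(n)}$ value queries, even under a cardinality constraint.
\end{theorem}

To our knowledge, no deterministic algorithm with subexponentially many queries was known to achieve $1-e^{-\gamma}-\varepsilon$ under a matroid constraint for any $\gamma\in(0,1)$. The bound in Theorem~\ref{thm:main} is polynomial when $r\le n^{O(1/\log\log n)}$, and slightly superpolynomial for larger ranks. We do not prove a polynomial bound for all ranks. The only superpolynomial quantity is the size of the sample space in Lemma~\ref{lem:sampler}.

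The analysis in \cite{BF24} charges the removal of single elements to the removal of whole color classes. Without submodularity, this charging loses a factor of $\gamma$. We avoid it by deleting a constant fraction of the solution in each move and then refilling the base. The new difficulty is that elements inserted together may destroy each other's value. We therefore draw the deleted set from a small sample space in which forcing one element into the set barely affects the others (Lemma~\ref{lem:sampler}). We then show that such deletions can be repaired, in every matroid, with a small reserve and one fixed substitute per element (Lemma~\ref{lem:exchange}).

Several ingredients come from earlier work. The sample space adapts the construction of Ruzsa--Szemer\'edi graphs from nearly orthogonal vectors \cite{FLNRRS02,GKK12}. The reserve is inspired by the sampling lemma of \cite{KKT95}. The potential follows \cite{FW14,BF24}, with an additive term as in \cite{SVW17,Li24,PA26}. Theorem~\ref{thm:hard} is a short variation on \cite{HFWK19}, and in part of the parameter range it also follows from \cite{PA26}.

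\medskip
We begin with the definitions.

\begin{definition}[Submodularity Ratio and Curvature]
The ratio $\gamma_f$ is the largest $\gamma\in[0,1]$ such that $f(e\mid X)\ge\gamma f(e\mid Y)$ whenever $X\subseteq Y\subseteq E-e$. The curvature $\kappa_f$ is the smallest $\kappa\in[0,1]$ such that $f(e\mid X)\ge(1-\kappa)f(e)$ whenever $X\subseteq E-e$.
\end{definition}

\begin{definition}[Sampler]
A $(p,\sigma)$-\emph{sampler} of size $N$ on $[m]$ is a triple of random sets $D^-\subseteq D\subseteq D^+\subseteq[m]$, defined on a uniform probability space with $N$ points, such that:
\begin{enumerate}
\item[(S1)] $\Pr[c\in D]=p$ and $\Pr[c\in D\setminus D^-]\le\sigma$ for every $c\in[m]$.
\item[(S2)] $D^+$ is the union of two possibly dependent random sets, each distributed as $D$.
\item[(S3)] Let $c\in[m]$, and let $\tilde D$ be distributed as $D$ conditioned on $c\in D$, or as $D$ conditioned on $c\notin D$. Then $\tilde D$ can be coupled with an unconditioned triple so that $D^--c\subseteq\tilde D\subseteq D^++c$.
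\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sampler}
Fix $0<\sigma\le p$, where $P=1/p\ge2$ is an integer. A $(p,\sigma)$-sampler on $[m]$ of size $m^{O(\log\log m)}$ can be constructed deterministically in time $m^{O(\log\log m)}$.
\end{lemma}

\begin{proof}
Let $K=\lceil2p/\sigma\rceil\ge2$, $t=\lceil2KP^2\ln(2m)\rceil$ and $d=Kt$. For a fixed $x\in\{\pm1\}^d$ and a uniform $x'\in\{\pm1\}^d$, Hoeffding's inequality gives
\[
\Pr[|\langle x,x'\rangle|>pt]\le2e^{-p^2t/(2K)}\le1/m.
\]
So a greedy search through the $2^d=m^{O(1)}$ sign vectors finds $x_1,\dots,x_m$ with $|\langle x_c,x_{c'}\rangle|\le pt$ for all $c\ne c'$.

Choose $(z_0,z)\in\mathbb Z_{Pd}\times\mathbb Z_{Pd}^d$ uniformly. This space has $(Pd)^{d+1}=m^{O(\log\log m)}$ points. Put $\theta_c=z_0+\langle x_c,z\rangle$ and, reading intervals modulo $Pd$, define
\[
D^-=\{c:\theta_c\in[t,d-t)\},\quad
D=\{c:\theta_c\in[0,d)\},\quad
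D^+=\{c:\theta_c\in[-t,d+t)\}.
\]
Each $\theta_c$ is uniform and $2t/(Pd)\le\sigma$, which gives (S1). The interval $[-t,d+t)$ is the union of $[-t,d-t)$ and $[t,d+t)$. Since $z_0$ is uniform, this gives (S2).

For (S3), choose $s\in\{0,\dots,P-1\}$ uniformly and independently, and let $\tilde D$ be the set $D$ at the point $(z_0,z+sx_c)$. This point is uniform, so conditioning on $c\in\tilde D$ or on $c\notin\tilde D$ gives $\tilde D$ the required law. The shift adds $sd$ to $\theta_c$. Hence, for each $(z_0,z)$, exactly one value of $s$ puts $c$ in $\tilde D$, and $(z_0,z)$ stays uniform under either conditioning. The shift moves every other $\theta_{c'}$ by at most $spt<t$, which gives both inclusions.
\end{proof}

Fix an accuracy $\xi\in(0,1/10]$, and define the constants
\begin{equation}\label{eq:constants}
\delta=\frac{\xi^3}{5},\qquad
k=\Big\lceil\frac{\ln(1/\xi)}{\delta}\Big\rceil,\qquad
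p=\Big\lceil\frac{20k}{\xi^4}\Big\rceil^{-1},\qquad
J=\Big\lceil\frac{\ln(1/\xi)}{p}\Big\rceil,\qquad
\sigma=\frac{\xi}{J}.
\end{equation}
Let $q=1-p$. We use a $(p,\sigma)$-sampler of size $N$ on the set $[3r]$ of \emph{colors}, and write $(D_i^-,D_i,D_i^+)$ for independent copies of it. The algorithm computes all probabilities and expectations exactly, by enumeration.

A \emph{colored set} is a subset of $E$ whose elements have distinct colors. For a colored set $X$ and $A\subseteq[3r]$, let $\pi_A(X)$ consist of the elements of $X$ with a color in $A$. In Lemmas~\ref{lem:exchange}--\ref{lem:refill}, $S$ is a fixed colored base. We identify its elements with their colors in expressions such as $u\in D$ and $S\setminus D$.

\begin{definition}[Free Elements and Substitutes]
For $W\subseteq E$, write $\cl_W(X)=\spn(X\cup W)$. An element $v\in E$ is \emph{$W$-free} if
\[
\Pr\big[v\notin\cl_W(S\setminus(D_1^+\cup D_2^+))\big]>\xi^2.
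\]
It is a \emph{$W$-substitute} for $u\in S$ if
\[
\Pr\big[u\in\cl_W((S\setminus D)+v)\bigm| u\in D\big]\ge1-\xi.
\]
\end{definition}

The next lemma takes the place of the basis exchange bijection.

\begin{lemma}\label{lem:exchange}
Let $O\in\mathcal I$ contain no $W$-free element, and let $U\subseteq S$ contain every element of $S$ that has a $W$-substitute in $O$. Then
\[
|U|+\sum_{u\in S\setminus U}\Pr[u\in\cl_W(S\setminus D)\mid u\in D]\ \ge\ (1-\xi)|O|-|W|.
\]
\end{lemma}

\begin{proof}
Let $X=S\setminus D_1^+$. Given $X$, call $o\in O$ \emph{safe} if $\Pr[o\notin\cl_W(X\setminus D_2^+)]\le\xi$, where the probability is over $D_2^+$. Let $F$ be the set of safe elements. Then $F\subseteq\cl_W(X)$, and $\Ex|F|\ge(1-\xi)|O|$ by Markov's inequality.

Fix $X$. We claim that if $u\in X$, $o\in F$ and $o\notin\cl_W(X-u)$, then $u\in U$. Let $R=(X\setminus D_2^+)-u$. We always have $o\notin\cl_W(R)$, and with probability at least $1-\xi$ we have $o\in\cl_W(R+u)$. In that event, the exchange property of the span gives $u\in\cl_W(R+o)$. By (S3), a set $\tilde D$ conditioned to contain $u$ can be coupled with $D_2^+$ so that $R\subseteq S\setminus\tilde D$. Thus $o$ is a $W$-substitute for $u$, which proves the claim.

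Let $Y=\{u\in X:u\in U\text{ or }u\in\cl_W(X-u)\}$. For $u\in X\setminus Y$, the claim gives $F\subseteq\cl_W(X-u)$, and so $u\notin\cl_W((X-u)\cup F)$. Therefore every element of $X\setminus Y$ increases the rank when these elements are added one at a time to $F\cup W$. It follows that
\[
|F|+|X\setminus Y|\le\rk(X\cup F\cup W)=\rk(X\cup W)\le|X|+|W|,
\]
that is, $|Y|\ge|F|-|W|$.

Now take expectations over $X$. For $u\in S\setminus U$, property (S3) gives
\[
\Pr[u\in Y]\le\Pr[u\in\cl_W((S\setminus D_1^+)-u)]\le\Pr[u\in\cl_W(S\setminus D)\mid u\in D].
\]
So $\Ex|Y|$ is at most the left side of the stated inequality.
\end{proof}

We now define the potential. Let $0<\gamma\le\gamma_f$, and let $l$ be a nonnegative additive function such that $g=f-l$ is monotone. Put
\[
a(X)=\frac1\gamma\sum_{e\in X}f(e),\qquad
\Lambda=\max_{X\in\mathcal I}a(X),\qquad
V(X)=(1-e^{-\gamma})f(X)+\Big(1-\frac{1-e^{-\gamma}}{\gamma}\Big)l(X).
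\]
Every marginal value of $e$ is at most $a(e)$, so $f\le\Lambda$ on independent sets. Let
\[
b_0=1,\qquad b_{j+1}=\frac{b_j}{1+\gamma pq^j},\qquad w_j=pq^jb_{j+1},\qquad B=\sum_{j<J}w_j,
\]
where the index $j$ starts at $0$. Then $\gamma w_j=b_j-b_{j+1}$, and so $\gamma B=1-b_J$. Since $(1-p)x\le\ln(1+x)\le x$ on $[0,p]$, we have $\gamma(1-p)(1-q^J)\le\ln(1/b_J)\le\gamma$. As $p,q^J\le\xi$, this gives
\begin{equation}\label{eq:B}
1-e^{-\gamma}-2\xi\le\gamma B\le1-e^{-\gamma},\qquad\text{and in particular } B\le1.
\end{equation}
With $A_j=[3r]\setminus(D_1\cup\dots\cup D_j)$, the potential of a colored set $X$ is
\[
\Phi(X)=l(X)+p\sum_{j<J}b_{j+1}\,\Ex\,g(\pi_{A_j}(X)).
\]
It does not decrease when an element is added, and $0\le\Phi\le(1+pJ)\Lambda$ on independent sets.

The following quantities are used only in the analysis. Let $A_j^+=[3r]\setminus(D_1^-\cup\dots\cup D_j^-)$, and define
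\[
\omega_e(X)=\min_{Y\subseteq X-e}g(e\mid Y),\qquad
h_e(Q)=l(e)+\sum_{j<J}w_j\,\Ex\,\omega_e\big(\pi_{A_j^+}(S)\cup Q\big).
\]
Unlike the marginal values themselves, $\omega_e$ and $h_e$ are non-increasing set functions. Also $0\le h_e\le a(e)$. Finally, let $\loss=p^{-1}\big(\Phi(S)-\Ex\,\Phi(S\setminus D)\big)$.

\begin{lemma}\label{lem:potential}
Let $Q\subseteq E$.
\begin{enumerate}
\item[(a)] Let $X+e$ be a colored set with $e\notin X$ and $X\subseteq S\cup Q$, in which the elements of $S$ have their original colors. Then $\Phi(e\mid X)\ge h_e(Q)$.
\item[(b)] We have $\loss\le\Lambda$, and every $O\in\mathcal I$ satisfies
\[
\sum_{o\in O}h_o(Q)-\loss\ \ge\ V(O)-f(S)-3\xi\Lambda-a(Q).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $c$ be the color of $e$. Since $\Pr[c\in A_j]=q^j$,
\[
\Phi(e\mid X)=l(e)+\sum_{j<J}w_j\,\Ex\big[g(e\mid\pi_{A_j}(X))\bigm| c\in A_j\big].
\]
Apply (S3) separately to $D_1,\dots,D_j$, each conditioned to miss $c$. This couples the conditioned $A_j$ with an unconditioned $A_j^+$ so that $A_j\subseteq A_j^++c$. No element of $X$ has color $c$, so $\pi_{A_j}(X)\subseteq(\pi_{A_j^+}(S)\cup Q)-e$. The claim now follows from the definition of $\omega_e$.

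(b) Write $O=\{o_1,\dots,o_s\}$ and $O_i=\{o_1,\dots,o_i\}$. For every $X\subseteq E$,
\[
\omega_{o_i}(X)+l(o_i)\ge\gamma\big(g(o_i\mid X\cup O_{i-1})+l(o_i)\big).
\]
Indeed, for $o_i\notin X$ this follows from $\gamma_f\ge\gamma$, and for $o_i\in X$ the right side is $\gamma l(o_i)$. Summing over $i$ and using the monotonicity of $g$, we get
\begin{equation}\label{eq:omega}
\sum_{o\in O}\omega_o(X)\ge\gamma f(O)-l(O)-\gamma g(X).
\end{equation}
Let $G_j=\Ex\,g(\pi_{A_j}(S))$. For $j<J$, a color lies in $A_j^+\setminus A_j$ with probability at most $j\sigma\le\xi$. Hence $\Ex\,g(\pi_{A_j^+}(S)\cup Q)\le G_j+\xi\Lambda+a(Q)$. By \eqref{eq:omega} and \eqref{eq:B},
\begin{align}
\sum_{o\in O}h_o(Q)
&\ge\gamma Bf(O)+(1-B)l(O)-\gamma\sum_{j<J}w_jG_j-\xi\Lambda-a(Q)\notag\\
&\ge V(O)-\gamma\sum_{j<J}w_jG_j-3\xi\Lambda-a(Q).\label{eq:h}
\end{align}
The set $\pi_{A_j}(S\setminus D)$ has the same law as $\pi_{A_{j+1}}(S)$. So $\loss=l(S)+\sum_{j<J}b_{j+1}(G_j-G_{j+1})$, and
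\[
\loss+\gamma\sum_{j<J}w_jG_j=l(S)+\sum_{j<J}(b_jG_j-b_{j+1}G_{j+1})=f(S)-b_JG_J\le f(S).
\]
This gives $\loss\le\Lambda$ and, together with \eqref{eq:h}, the stated inequality.
\end{proof}

We next describe how the base is refilled. The procedure builds one list of \emph{offers} $(u,v)$, with $u\in S\cup\{*\}$ and $v\in E$, which serves all outcomes of $D$. By convention, the symbol $*$ always belongs to $D$ and to $D^+$. The current list determines:
\begin{itemize}
\item the reserve $W$, which consists of all $v$ such that $(*,v)$ is listed;
\item the set $U$ of all $u\in S$ such that some $(u,v)$ is listed;
\item an independent set $I_D$ for each outcome $D$. To form it, start from $S\setminus D$ and scan the list in order. At $(u,v)$, insert $v$ if $u\in D$ and $v$ is not spanned by the current set.
\end{itemize}
Elements of $S$ keep their colors. Any other element receives the smallest unused color when it is first listed, and a candidate is evaluated with the color it would receive.

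The \emph{quantile} of a random variable $Y$ with finite support is the largest $y$ with $\Pr[Y<y]\le\delta$. It satisfies $\Pr[Y\le y]>\delta$. Relative to the current list:
\begin{itemize}
\item An offer $(*,v)$ is \emph{admissible} if $v$ is $W$-free. An offer $(u,v)$ with $u\in S$ is admissible if $u\notin U$ and $v$ is a $W$-substitute for $u$.
\item The \emph{score} of $(u,v)$ is the quantile of $\Phi(v\mid I_D-v)$ conditioned on $u\in D$.
\item The \emph{level} of $(u,v)$ is the minimum of its score and the levels of all listed offers. An offer keeps the level it has when it is listed.
\end{itemize}

\noindent\textsc{Refill}$(S)$. Start with the empty list. While some admissible offer $(u,v)$ has level at least $\xi a(v)$, append such an offer of highest level.

\medskip
A $W$-free element is not spanned by $W$, so $W$ stays independent. The list therefore has at most $2r$ offers, and $3r$ colors suffice. For the final list, let $\gain=p^{-1}\,\Ex[\Phi(I_D)-\Phi(S\setminus D)]$.

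\begin{lemma}\label{lem:refill}
There is a random set $\bar Q\subseteq E$ with $\Ex\,a(\bar Q)\le\xi\cdot\gain$ such that, for every $O\in\mathcal I$,
\[
\gain\ \ge\ \sum_{o\in O}\Ex\,h_o(\bar Q)-6\xi\Lambda.
\]
\end{lemma}

\begin{proof}
Levels are nonnegative and do not increase along the list. For $\tau>0$, consider the prefix formed by the offers of level at least $\tau$. Let $W_\tau$, $U_\tau$ and $I_D^\tau$ be the sets it determines, and let
\[
\Delta_\tau=\Ex\big[|I_D^\tau|-|S\setminus D|\big]
\]
be its expected number of insertions. The set $I_D^\tau$ spans $v$ whenever $(u,v)$ is in the prefix and $u\in D$. In particular, it always spans $W_\tau$.

\emph{Step 1: few offers are made per insertion.} For $X\subseteq S$, let $\varphi(X)=\rk((S\setminus X)\cup W_\tau)-|S\setminus X|$. This function is monotone and submodular, and $\varphi(\emptyset)=0$ because $S$ is a base. It is therefore subadditive, and (S2) gives
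\[
\Ex\,\varphi(D_1^+\cup D_2^+)\le4\,\Ex\,\varphi(D)\le4\Delta_\tau.
\]
Add the elements of $W_\tau$ to $S\setminus(D_1^+\cup D_2^+)$ in list order. Each was free when listed, so it increases the rank with probability more than $\xi^2$. Hence
\begin{equation}\label{eq:W}
|W_\tau|\le4\Delta_\tau/\xi^2.
\end{equation}
The set $S\cap\spn(I_D^\tau)$ is independent and contains $S\setminus D$. So
\begin{align}
\frac{\Delta_\tau}{p}
&\ge\sum_{u\in S}\Pr[u\in\spn(I_D^\tau)\mid u\in D]\notag\\
&\ge(1-\xi)|U_\tau|+\sum_{u\in S\setminus U_\tau}\Pr[u\in\cl_{W_\tau}(S\setminus D)\mid u\in D].\label{eq:rows}
\end{align}
The second inequality holds because each $u\in U_\tau$ is listed with a substitute, relative to a subset of $W_\tau$. From \eqref{eq:W} and \eqref{eq:rows},
\begin{equation}\label{eq:offers}
|W_\tau|+p|U_\tau|\le5\Delta_\tau/\xi^2.
\end{equation}

\emph{Step 2: insertions increase the potential.} By the definition of the score, an offer $(u,v)$ of the prefix causes an insertion that raises $\Phi$ by less than $\tau$ with probability at most $\delta\Pr[u\in D]$. By \eqref{eq:offers}, the expected number of insertions that raise $\Phi$ by at least $\tau$ is therefore at least
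\[
\Delta_\tau-\delta(|W_\tau|+p|U_\tau|)\ge(1-\xi)\Delta_\tau.
\]
All increments are nonnegative, so integrating over $\tau$ gives
\begin{equation}\label{eq:gain}
p\cdot\gain\ge(1-\xi)\int_0^\infty\Delta_\tau\,d\tau.
\end{equation}

\emph{Step 3: the set $\bar Q$.} Let
\[
Q=\{v:(u,v)\text{ is in the final list for some }u\in D^+\},
\]
and let $\bar Q$ be the union of $k$ independent copies of $Q$. For a listed offer $(u,v)$, we have $\Pr[u\in D^+]\le2\Pr[u\in D]$, and $\xi a(v)$ is at most its level. By \eqref{eq:offers} and \eqref{eq:gain},
\[
\Ex\,a(Q)\le\frac2\xi\int_0^\infty(|W_\tau|+p|U_\tau|)\,d\tau\le\frac{20p}{\xi^3}\cdot\gain.
\]
The choice of $p$ in \eqref{eq:constants} now gives $\Ex\,a(\bar Q)\le\xi\cdot\gain$.

For $o\in O$, let $y_o\in[0,a(o)]$ be the quantile of $h_o(Q)$. Since $h_o$ is non-increasing, $\Pr[h_o(\bar Q)>y_o]\le(1-\delta)^k\le\xi$. Hence
\begin{equation}\label{eq:quantile}
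\Ex\,h_o(\bar Q)\le y_o+\xi a(o).
\end{equation}

\emph{Step 4: there are many insertions.} Let $O_\tau=\{o\in O:\xi a(o)\le\tau\le y_o\}$. We claim that, when the list equals the prefix for $\tau$, no offer $(u,o)$ with $o\in O_\tau$ is admissible.

Suppose that one is, and let $\tilde D$ be $D$ conditioned on $u\in D$. Couple it with an unconditioned $D^+$ so that $\tilde D\subseteq D^++u$. This is possible by (S3) if $u\in S$, and trivially if $u=*$. If $u\in S$, then no offer in the prefix has first coordinate $u$, because $u\notin U_\tau$. In both cases we get $I_{\tilde D}^\tau\subseteq S\cup Q$. Lemma~\ref{lem:potential}(a) gives
\[
\Phi(o\mid I_{\tilde D}^\tau-o)\ge h_o(Q).
\]
So the score of $(u,o)$ is at least $y_o\ge\tau$, and its level is at least $\tau\ge\xi a(o)$. The procedure would then append another offer of level at least $\tau$. This contradicts the definition of the prefix, and proves the claim.

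By the claim, Lemma~\ref{lem:exchange} applies to $O_\tau$, $W_\tau$ and $U_\tau$. With \eqref{eq:rows}, it gives
\[
\Delta_\tau\ge(1-\xi)^2p|O_\tau|-p|W_\tau|.
\]
By \eqref{eq:W} and \eqref{eq:constants} we have $p|W_\tau|\le\xi\Delta_\tau$, and so $\Delta_\tau\ge(1-3\xi)p|O_\tau|$. Substituting in \eqref{eq:gain},
\[
\gain\ge(1-4\xi)\sum_{o\in O}\max\{0,y_o-\xi a(o)\}\ge\sum_{o\in O}y_o-5\xi\Lambda.
\]
The lemma follows from \eqref{eq:quantile}.
\end{proof}

\begin{lemma}\label{lem:search}
Given $\gamma$ and $l$ as above, a deterministic algorithm with $O_\xi(nr^3N^{J+2})$ queries finds a base $S$ such that $f(S)\ge V(O)-12\xi\Lambda$ for every $O\in\mathcal I$.
\end{lemma}

\begin{proof}
Start from any colored base, and perform $\lceil(1+pJ)/(\xi p)\rceil$ rounds. In each round, run \textsc{Refill}$(S)$ and choose the outcome $D$ that maximizes $\Phi(I_D)$. Extend $I_D$ to a base using colors absent from it, and make this base the new $S$. Return the visited base with the largest value of $f$.

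A round changes $\Phi$ by at least $\Ex\,\Phi(I_D)-\Phi(S)=p(\gain-\loss)$. Since $0\le\Phi\le(1+pJ)\Lambda$, some round has $\gain-\loss\le\xi\Lambda$. In that round $\gain\le2\Lambda$, because $\loss\le\Lambda$. Average Lemma~\ref{lem:potential}(b) over $\bar Q$ and apply Lemma~\ref{lem:refill}. This gives
\[
\xi\Lambda\ge\gain-\loss\ge V(O)-f(S)-9\xi\Lambda-\xi\cdot\gain,
\]
and therefore $f(S)\ge V(O)-12\xi\Lambda$.

The number of rounds depends only on $\xi$. In each round, the $(r+1)n$ possible offers are examined at most $2r+1$ times. Examining one offer requires at most $N^{J+2}$ tuples of sample points, with $O_\xi(r)$ queries for each tuple.
\end{proof}

The quantity $\Lambda$ can be much larger than $f(\OPT)$. As in \cite{BFS17}, we reduce it by a preliminary contraction. We find the set to contract with the greedy splitting procedure of \cite{BF24b}.

\begin{lemma}\label{lem:split}
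For every positive integer $L$, one can deterministically find $Z_1,\dots,Z_L\in\mathcal I$ with $O(Lnr)$ queries such that:
\begin{enumerate}
\item[(a)] $\sum_{e\in X}f(e\mid Z_j)\le Lf(\OPT)/\gamma$ for every $j$ and every $X$ independent in $\mathcal M/Z_j$;
\item[(b)] for some $j$, some set $O$ independent in $\mathcal M/Z_j$ has $f(O)\ge(1-\frac1{\gamma L})f(\OPT)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $L$ empty sets. Repeat the following $r$ times: among the pairs $(e,j)$ with $e\notin\spn(Z_1\cup\dots\cup Z_L)$, choose one that maximizes $f(e\mid Z_j)$, and add $e$ to $Z_j$. The final sets partition a base. The successive gains $\mu_1,\dots,\mu_r$ sum to $\sum_jf(Z_j)\le Lf(\OPT)$.

For (a), order $X=\{e_1,\dots,e_s\}$ so that $e_i$ is not spanned by the first $i-1$ chosen elements. Such an order is obtained from the augmentation axiom by selecting $e_s,e_{s-1},\dots$ in turn. The pair $(e_i,j)$ was available in step $i$. So the final $Z_j$ satisfies $f(e_i\mid Z_j)\le\mu_i/\gamma$, and we sum over $i$.

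For (b), add the elements of $\OPT$ to the empty set in any order, and let $c(o)$ be the marginal value of $o$ when it is added. Extend $c$ additively. Then $c(\OPT)=f(\OPT)$, and every $O\subseteq\OPT$ satisfies
\[
f(\OPT)-f(O)\le c(\OPT\setminus O)/\gamma.
\]
Form $O_j$ by scanning $\OPT$ in order of decreasing $c$, keeping each element that is not spanned by $Z_j$ and the elements already kept. For every initial segment $T$ of this order, the submodularity of the rank gives
\[
\sum_j|T\setminus O_j|=\sum_j\big(|Z_j|-(\rk(T\cup Z_j)-|T|)\big)\le r-(r-|T|)=|T|.
\]
The weight $c$ is a nonnegative combination of indicators of initial segments. Hence $\sum_jc(\OPT\setminus O_j)\le f(\OPT)$, and some $O_j$ satisfies (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\varepsilon\le1$, and suppose first that we are given $\gamma\in[\varepsilon/4,\gamma_f]$ and $\kappa\in[\kappa_f,1]$. Set
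\[
L=\Big\lceil\frac4{\gamma\varepsilon}\Big\rceil,\qquad
\xi=\frac{\varepsilon\gamma^2}{48L},\qquad
l(X)=(1-\kappa)\sum_{e\in X}f(e).
\]
For each $Z_j$ from Lemma~\ref{lem:split}, consider $f_j(X)=f(Z_j\cup X)-f(Z_j)$ on the matroid $\mathcal M/Z_j$. Its submodularity ratio is at least $\gamma$, and $f_j-l$ is monotone because $\kappa\ge\kappa_f$. By Lemma~\ref{lem:split}(a), this instance has $\Lambda\le Lf(\OPT)/\gamma^2$. Apply Lemma~\ref{lem:search} to obtain a base $S_j$ of $\mathcal M/Z_j$, and return the best of the sets $Z_j\cup S_j$.

Take $j$ and $O$ from Lemma~\ref{lem:split}(b). We have $l(O)\ge(1-\kappa)\gamma f(O)$ and $f(Z_j\cup O)\ge f(O)$. Therefore
\begin{align*}
f(Z_j\cup S_j)
&\ge f(Z_j)+(1-e^{-\gamma})f_j(O)+\Big(1-\frac{1-e^{-\gamma}}\gamma\Big)l(O)-\frac\varepsilon4f(\OPT)\\
&\ge\rho(\gamma,\kappa)f(O)-\frac\varepsilon4f(\OPT)
\ \ge\ \Big(\rho(\gamma,\kappa)-\frac\varepsilon2\Big)f(\OPT).
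\end{align*}
The numbers $L$, $J$, $1/p$ and $1/\sigma$ are bounded in terms of $\varepsilon$, and $N=r^{O_\varepsilon(\log\log r)}$ by Lemma~\ref{lem:sampler}. This gives the bound on the queries. The remaining work is polynomial in $r$ and $N$ per query.

When the parameters are unknown, we guess them, as in \cite{HFWK19,Li24}. We may assume that $4/\varepsilon$ is an integer. Run the algorithm for all multiples $\gamma\in(0,1]$ and $\kappa\in[0,1]$ of $\varepsilon/4$, and keep the best output. Every run returns an independent set within the same bound, whether or not its guess is valid. If $\gamma_f<\varepsilon/4$, there is nothing to prove, since $\rho(\gamma_f,\kappa_f)\le\gamma_f$. Otherwise some valid guess is within $\varepsilon/4$ of each parameter. As $\rho$ is $1$-Lipschitz in each variable, that guess loses at most a further $\varepsilon/2$.
\end{proof}

\paragraph{Optimality of the ratio.}
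It remains to show that no larger factor is possible.

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\zeta=\varepsilon/3$ and $C=2+\gamma^{-1}\ln(1/\zeta)$. For large $n$, take the cardinality bound $r=\lfloor n/(4^{1/\zeta}C)\rfloor$, and put $t=\lceil\zeta r\rceil$ and $\beta=1-\gamma/r$. Let $O$ be a uniformly random $r$-subset of $E$. For $X\subseteq E$, set $y=\max\{0,|X\cap O|-t\}$ and $x=|X|-y$, and define
\begin{align*}
f_1(X)&=\frac r\gamma\min\Big\{1-\zeta,\ 1-\beta^x\Big(1-\frac yr\Big)\Big\},\\
f_2(X)&=|X|+\Big(\frac1\gamma-1\Big)\max\{y,\ |X|-r\}.
\end{align*}
Let $f=\kappa f_1+(1-\kappa)f_2$.

Adding an element increases exactly one of $x$ and $y$ by one. Without the truncation, the marginal value of $f_1$ is $\beta^x(1-y/r)$ in the first case and $\beta^x/\gamma$ in the second. Both expressions are nonnegative and non-increasing in $X$. As $X$ grows, a fixed element can pass only from the first case to the second. If it does, then it belongs to $O$, and $y=0$ as long as it is in the first case. So the untruncated function is monotone, with submodularity ratio at least $\gamma$. Truncation preserves both properties, since it replaces each marginal value by its minimum with a nonnegative, non-increasing function of $X$.

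All marginal values of $f_2$ lie in $\{1,1/\gamma\}$, and $f_1(e)=f_2(e)=1$ for every $e$. Hence $\gamma_f\ge\gamma$ and $\kappa_f\le\kappa$. Both $f_1(O)$ and $f_2(O)$ are at least $(r-t)/\gamma$.

Let $f_0$ be defined by the same formulas with $y=0$ and $x=|X|$. It does not depend on $O$. We have $f(X)=f_0(X)$ if $|X\cap O|\le t$. The same holds if $|X|\ge Cr$, because then $\beta^x\le\zeta$ and $|X|-r\ge y$. For a fixed $X$ with $|X|<Cr$,
\[
\Pr[|X\cap O|>t]\le\binom rt\Big(\frac{Cr}n\Big)^t\le2^r4^{-t/\zeta}\le2^{-r}.
\]

Fix the random bits of an algorithm that makes at most $2^{r/2}$ queries, counting its output as a query. Take a union bound over its queries on $f_0$. With probability at least $1-2^{-r/2}$, it behaves identically on $f$, and its output has value at most
\[
\max_{|X|\le r}f_0(X)\le\frac r\gamma\big(\kappa(1-\beta^r)+(1-\kappa)\gamma\big)=\frac r\gamma\big(\rho(\gamma,\kappa)+o(1)\big).
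\]
Averaging over the random bits, there is a set $O$ for which the expected ratio is at most
\[
\frac{\rho(\gamma,\kappa)}{1-\zeta}+o(1)\le\rho(\gamma,\kappa)+\frac\varepsilon2+o(1).
\]
Since $r=\Omega(n)$, the theorem follows.
\end{proof}

\end{document}
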